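# Iterated-Logarithm Limits for Wavelet Estimators Based on Sums of Squares of Neighboring Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The NeighBlock and NeighCoeff estimators of Cai and Silverman treat each wavelet coefficient according to its own value and one sum of squares of its neighbors. We determine how far such estimators can be improved in the Gaussian sequence model with known noise level. An $m$-energy rule estimates each coefficient by any function of that coefficient, of $m$ sums of squares with arbitrary nonrandom weights, and of the data at all other resolution levels.

Consider Besov bodies with $1\le p<2$ and smoothness $\alpha$ in a nondegenerate compact interval in $[1/p,\infty)$. For each fixed $m\ge1$, the best rate that $m$-energy rules attain uniformly in $\alpha$ is $(n^{-1}\log^{(m+1)}n)^{2\alpha/(1+2\alpha)}$, where $\log^{(i)}$ is the $i$-fold iterated logarithm. For the exact minimax rate, $(1+o(1))\log^*n$ energies are necessary and sufficient. We also show that a one-energy rule with nonnegative weights, if it is rate optimal locally uniformly over Hölder bodies, must pay the full logarithmic factor in Cai and Silverman's bound for $p<2$.

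**Keywords:** Adaptivity; Besov Space; Block Thresholding; Information Pooling; Lower Bound; Wavelet.

**AMS Subject Classification:** Primary 62G08, Secondary 62G20, 62C20.

## 1 Introduction

Suppose that the wavelet coefficients of an unknown function are observed in the form

$$y_{jk}=\theta_{jk}+n^{-1/2}z_{jk},\qquad j\ge0,\quad k=1,\dots,2^j,\tag{1}$$

with independent standard normal $z_{jk}$. Under squared error loss, the minimax rate over a Besov body of smoothness $\alpha$ is $n^{-2\alpha/(1+2\alpha)}$; see Donoho and Johnstone [13].

A common way to adapt to unknown $\alpha$ is to consult the *energy* near each coefficient, that is, a sum of squares of its neighbors. Block thresholding (Hall, Kerkyacharian and Picard [16], Cai [4]) does this on disjoint blocks. Cai and Silverman [8] separated the coefficients being estimated from the window that supplies the energy, reasoning that an energetic neighborhood justifies a lower threshold. Their NeighBlock estimator attains the minimax rate when the Besov index satisfies $p\ge2$. For $1\le p<2$ and $\alpha\ge1/p$, they bound its risk by a multiple of

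$$n^{-2\alpha/(1+2\alpha)}(\log n)^{(2/p-1)/(1+2\alpha)}.\tag{2}$$

The logarithm can be removed by other methods, such as empirical Bayes (Johnstone and Silverman [18], Zhang [21]) or data-driven blocks and thresholds (Cai and Zhou [9]). We ask whether it can be removed within Cai and Silverman's scheme, by longer windows, better weights, a better shrinkage function, or several windows at once.

The closest earlier lower bounds are those of Cai [6], reviewed in [7]. He showed that term-by-term rules pay a logarithmic price for adaptation, and that adaptive rules must pool at least of order $\log n$ coefficients. Those bounds count the coefficients consulted, so they do not restrict a rule with long windows. Particular families of block rules have been compared by Cai [5], by Efromovich [14], and by Autin, Freyermuth and von Sachs [1].

Here we allow every coefficient to be consulted, and limit only the number of energies through which the rest of a resolution level is seen. The table gives the smallest possible factor multiplying the minimax rate. It refers to $1\le p<2$, nonrandom weights, and bounds that hold uniformly over a compact interval of values $\alpha\ge1/p$.

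| Rules allowed | Best possible factor |
|---|---|
| One energy, nonnegative weights, locally uniformly rate optimal for $p=\infty$ | $(\log n)^{(2/p-1)/(1+2\alpha)}$ |
| One energy | $(\log\log n)^{2\alpha/(1+2\alpha)}$ |
| $m$ energies, $m$ fixed | $(\log^{(m+1)}n)^{2\alpha/(1+2\alpha)}$ |
| $\log^*n$ energies | $1$ |

The first row says that the two global rates of NeighBlock cannot be jointly improved by a rule of the same kind. The other rows say that each energy is worth one iteration of the logarithm.

The difficulty is that an energy cannot distinguish many moderate coefficients from a few very large ones, and the latter have small $\ell_p$ norm when $p<2$. A long window is therefore misled by rare spikes, while a short window is misled by noise. We construct $m+1$ spike distributions, with rarities forming a tower of exponentials, and show by a dimension argument that $m$ energies cannot guard against all of them.

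Section 2 defines the rules and a nested-block estimator. Section 3 states the lower bounds, and Section 4 gives the properties of the estimator. All proofs are in Section 5.

## 2 The estimation methods

### 2.1 Notation and conventions

We work throughout in model (1), which is the sequence model of [8, Section 6.2] with the known noise level scaled to one. Write $\theta_j$ for the coefficients at level $j$, and put

$$s=\alpha+1/2-1/p,\qquad \nu=1/(1+2\alpha).$$

The Besov body $\Theta^\alpha_{p,q}(M)$ consists of the $\theta$ for which the sequence $(2^{js}\|\theta_j\|_p)_{j\ge0}$ has $\ell_q$ norm at most $M$. The case $p=q=\infty$ is the Hölder body. We fix $q\in[1,\infty]$ and $M>0$, and write

$$R_n(\alpha,p)=\sup_{\theta\in\Theta^\alpha_{p,q}(M)}E\|\hat\theta-\theta\|_2^2$$

for the maximum risk of the estimator under discussion. The *standard range* is that of [8]: either $p\ge2$ and $\alpha>0$, or $1\le p<2$ and $\alpha\ge1/p$.

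Let $\log^{(i)}$ be the $i$-fold natural logarithm, and let $\log^*n=\min\{i:\log^{(i)}n\le1\}$. The letters $c$ and $C$ denote positive constants not depending on $n$.

### 2.2 Energy rules

An estimator is an **$m$-energy rule** if, for every $(j,k)$,

$$\hat\theta_{jk}=\delta_{jk}\Big(y_{jk},\ \sum_{l\ne k}w_{jkl}\,y_{jl}^2,\ (y_{j'k'})_{j'\ne j}\Big),\tag{3}$$

where the $w_{jkl}\in\mathbb R^m$ are nonrandom and $\delta_{jk}$ is measurable. Both may depend on $n$. Allowing the term $l=k$ in the sum would give the same class.

**Remark 1:** NeighBlock, NeighCoeff and the blockwise James–Stein estimator of [4] are one-energy rules. So are rules that combine a parent coefficient with a local variance estimate, as in Şendur and Selesnick [19]. The windows in (3) may overlap, be disconnected, or cover the whole level. Weights may be negative unless we say otherwise.

**Remark 2:** For fixed $m$, the definition does not in general cover windows or thresholds selected from the data at the same level, or quadratic forms with cross terms. Averaging NeighBlock over all block positions uses of order $\log n$ energies.

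### 2.3 The NeighNest procedure

Let $n>2^{20}$. Put $L_0=n$ and $\ell_i=\log L_i$, and let $L_i$ be the smallest power of two that is at least $\ell_{i-1}^4$. Let $m^*(n)$ be the first $i$ with $L_i\le2^{20}$. We show in Section 5.5 that $m^*(n)\le\log^*n$.

Choose a depth $m$ with $1\le m\le m^*(n)$, and a power of two $h$ with $1\le h\le\ell_m$. Set $\lambda=17$ and $J=\lfloor\log_2n\rfloor$. At each level with $L_1\le2^j<2^J$, proceed as follows.

1. For $i=1,\dots,m$, cut the level into consecutive *blocks of generation $i$*, of length $L_i$. Also cut it into *cells* of length $h$. These partitions are nested.

2. Call a block $B$ of generation $i$ *active* if
$$n\sum_{k\in B}y_{jk}^2>L_i+\lambda(L_i\ell_{i-1})^{1/2}.$$

3. For each cell $b$, let $d(b)$ be the largest $d\in\{0,\dots,m\}$ such that the blocks of generations $1,\dots,d$ containing $b$ are all active.

4. Keep the observations in $b$ if $n\sum_{k\in b}y_{jk}^2>\lambda\ell_{d(b)}$. Otherwise replace them by zero.

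When $2^j<L_1$, keep $y_{jk}$ if $ny_{jk}^2>\lambda\log n$, and otherwise use zero. When $j\ge J$, use zero.

**Remark 3:** This is an $m$-energy rule if $h=1$, and an $(m+1)$-energy rule otherwise. It takes $O(n)$ operations. Using an energy test to decide whether to abandon the universal threshold goes back to the hybrid SureShrink method of Donoho and Johnstone [12]; here that step is repeated on successively shorter blocks. The constants are chosen to simplify the proofs, and we make no claim about numerical performance.

## 3 Lower bounds

### 3.1 Optimality of the NeighBlock rates

The first result shows that the logarithm in (2) is the price of having none for $p\ge2$.

**Theorem 1** *Consider a sequence of one-energy rules with nonnegative weights. Suppose that $R_n(\alpha,\infty)=O(n^{-2\alpha/(1+2\alpha)})$ for each $\alpha$ in an open interval $I\subset(0,\infty)$. Then there is a dense open set $I_0\subset I$ such that, for all $\alpha\in I_0$ and $1\le p<2$,*

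$$\liminf_{n\to\infty}\frac{R_n(\alpha,p)}{n^{-2\alpha/(1+2\alpha)}(\log n)^{(2/p-1)/(1+2\alpha)}}>0.$$

*If the hypothesis holds locally uniformly in $\alpha$, one may take $I_0=I$.*

The proof of Theorem 7 in [8] gives locally uniform constants. Hence (2) is the exact order of the maximum risk of NeighBlock for $1\le p<2$ and $\alpha\ge1/p$.

### 3.2 Rules with several energies

We now drop the requirement of optimality for $p=\infty$ and allow arbitrary real weights.

**Theorem 2** *Fix $m\ge1$ and $1\le p<2$. For any sequence of $m$-energy rules, put*

$$Q_n(\alpha)=\Big(\frac{n}{\log^{(m+1)}n}\Big)^{2\alpha/(1+2\alpha)}R_n(\alpha,p).$$

*(a) For every nondegenerate compact interval $I\subset[1/p,\infty)$, we have $\liminf_n\sup_{\alpha\in I}Q_n(\alpha)>0$.*

*(b) For Lebesgue almost every $\alpha\ge1/p$, we have $\limsup_nQ_n(\alpha)>0$.*

An exceptional set is needed in (b), since a term-by-term rule tuned to one value of $\alpha$ attains the minimax rate there [13]. The proof also allows $m$ to grow with $n$.

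**Theorem 3** *Fix $1\le p<2$. Suppose that a sequence of $m_n$-energy rules satisfies $R_n(\alpha,p)=O(n^{-2\alpha/(1+2\alpha)})$ for each $\alpha$ in a nondegenerate interval in $[1/p,\infty)$. Then*

$$\liminf_{n\to\infty}m_n/\log^*n\ge1.$$

## 4 Properties of the NeighNest estimator

### 4.1 Global properties

**Theorem 4** *Let $(\alpha,p)$ lie in the standard range. For large $n$, NeighNest satisfies the following bounds, uniformly for $\alpha$ in compact subsets of that range.*

*(a) If $m$ is fixed and $h=1$, then*
$$R_n(\alpha,p)\le C(n^{-1}\log^{(m+1)}n)^{2\alpha/(1+2\alpha)}.$$

*(b) If $m$ is fixed and $h$ is the largest power of two not exceeding $\ell_m$, then*
$$R_n(\alpha,p)\le Cn^{-2\alpha/(1+2\alpha)}(\log^{(m+1)}n)^{(2/p-1)_+/(1+2\alpha)}.$$

*(c) If $m=m^*(n)$ and $h=1$, then $R_n(\alpha,p)\le Cn^{-2\alpha/(1+2\alpha)}$.*

Parts (a) and (c) show that Theorems 2 and 3 are sharp. Part (b) with $m=1$ shows that Theorem 1 does not extend to two energies: a second energy retains the exact rate for $p\ge2$ and replaces $\log n$ by $\log\log n$ in (2). We do not claim that the bound in (b) is optimal.

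### 4.2 Local adaptation and denoising

The pointwise rate and the denoising property of NeighBlock are retained. Let $\psi_{jk}$ be periodized wavelets generated by a bounded, compactly supported $\psi$. Write $f=\sum\theta_{jk}\psi_{jk}$ and $\hat f=\sum\hat\theta_{jk}\psi_{jk}$.

**Theorem 5** *For all permitted $m$ and $h$, all $\alpha>0$ and all $t_0\in[0,1]$, NeighNest satisfies*

$$\sup_{\theta\in\Theta^\alpha_{\infty,\infty}(M)}E\{\hat f(t_0)-f(t_0)\}^2\le C(n^{-1}\log n)^{2\alpha/(1+2\alpha)}.$$

*If $\theta=0$, then $\hat\theta=0$ with probability at least $1-2n^{-3}$.*

## 5 Proofs

### 5.1 Reduction to a single level

Fix a level $j$ and put $N=2^j$. Set $x=\sqrt n\,y_j$, $\mu=\sqrt n\,\theta_j$ and $\hat\mu=\sqrt n\,\hat\theta_j$, so that $x=\mu+z$. In the lower bounds, $\theta$ vanishes at all other levels. Define

$$\bar R_j(\eta)=\sup\Big\{N^{-1}E\|\hat\mu-\mu\|_2^2:\ N^{-1}\sum_k|\mu_k|^p\le\eta^p\Big\}.$$

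These vectors correspond to Besov norm at most $N^{\alpha+1/2}\eta n^{-1/2}$. Therefore

$$nR_n(\alpha,p)\ge N\bar R_j(\eta)\quad\text{whenever}\quad N\le(M^2n/\eta^2)^\nu.\tag{4}$$

Given $a>0$ and a prior on $\mu$, let $e=N^{-1}\sum_kP(|\hat\mu_k-\mu_k|\ge a/2)$ be the *error frequency*. Markov's inequality gives

$$e\le4a^{-2}\bar R_j(\eta)+P\Big(N^{-1}\sum_k|\mu_k|^p>\eta^p\Big).\tag{5}$$

When a coordinate $k$ is fixed, sums over $l$ omit $k$, and we write $T=\sum_lw_lx_l^2\in\mathbb R^m$ for its energies. The other levels are independent noise with a fixed law. Hence

$$\phi_k=P(\hat\mu_k\ge a/2\mid x)$$

is a function of $(x_k,T)$ that does not depend on $\mu$.

As in the constrained risk method of Brown and Low [3], we compare a moderate error under one law with a very small error under another. We use the standard consequence of data processing that, for any test $\phi$,

$$\mathrm{KL}(P,Q)\ge(P\phi)\log(1/Q\phi)-\log2.\tag{6}$$

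Here KL is Kullback–Leibler divergence and $P\phi$ is the expectation of $\phi$ under $P$.

**Lemma 1** *If $R_n(\alpha,p)=O(n^{\nu-1})$ for each $\alpha$ in an open interval, then the bound holds uniformly on some open subinterval.*

*Proof.* The sets $F_t=\{\alpha:R_n(\alpha,p)\le tn^{\nu-1}\text{ for all }n\ge t\}$, $t=1,2,\dots$, cover the interval. By Baire's theorem, one of them is dense in an open subinterval. Since $R_n$ is nonincreasing in $\alpha$, approximation from the left shows that it contains that subinterval. ∎

### 5.2 The cost of imitating energy

Let $D(\omega)$ be a chi-square variable with $2\Pi$ degrees of freedom, where $\Pi$ is Poisson with mean $\omega/2$. This is the noncentral chi-square with zero degrees of freedom (Siegel [20]). It is nonnegative, with mean $\omega$, variance $4\omega$, and Laplace transform $\exp\{-\omega t/(1+2t)\}$. Comparing Laplace transforms gives, for real $\zeta$ and standard normal $z$,

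$$\big((\zeta^2+\omega)^{1/2}+z\big)^2\ \overset d=\ (\zeta+z)^2+D(\omega),\tag{7}$$

with independent terms on the right.

Given $w_l\in\mathbb R^m$, let $V=\{(\langle t,w_l\rangle)_l:t\in\mathbb R^m\}$, a space of dimension at most $m$. For numbers $U_l\ge1$ and $D_l\ge0$, define

$$\Lambda(U,D)=\max\Big\{\sum_lv_lD_l:\ v\in V,\ \ v_l\le1/U_l\text{ for all }l\Big\}.\tag{8}$$

This linear program is feasible and bounded, and $\Lambda\ge0$.

**Lemma 2** *Fix $U$ and $D$. Let $Q$ be the law of $\sum_lw_lU_lz_l^2$, and let $P$ be its translate by $\sum_lw_lD_l$. Then $\mathrm{KL}(P,Q)\le\Lambda(U,D)+m$.*

*Proof.* By linear programming duality, $\Lambda$ is the minimum of $\sum_lg_l$ over $g\ge0$ satisfying $\sum_lg_lU_lw_l=\sum_lD_lw_l$. Choose a basic optimal solution, which has at most $m$ nonzero entries. Then $P$ is the law of $\sum_lw_lU_l(z_l^2+g_l)$.

For $g>0$, the divergence of the law of $z^2+g$ from that of $z^2$ is

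$$\frac g2+\frac12E\log(1+g/z^2)\le\frac g2+\Big(\frac{\pi g}2\Big)^{1/2}\le g+1,$$

because $\int_{\mathbb R}\log(1+g/t^2)\,dt=2\pi\sqrt g$. Sum over the nonzero $g_l$ and apply data processing. ∎

We next bound the solution of (8) when $U$ is heavy tailed. Independent heavy-tailed multipliers are familiar from sketching (Indyk [17]). The next proof adapts the sampling argument for linear programs of Clarkson [10] and Gärtner and Welzl [15].

Fix $\gamma\in(0,1)$. For $K\ge2$, let $F_K$ be the law on $[1,\infty)$ with

$$P(U=1)=1-K^{-1},\qquad P(U>t)=K^{-1}t^{-\gamma}\quad(t\ge1).$$

**Lemma 3** *Fix $D$, and let the $U_l$ be independent with law $F_K$. The maximizer $v^*$ in (8) of least Euclidean norm satisfies $E\sum_l(v_l^*)_+^\gamma\le mK$.*

*Proof.* Let $v^{(l)}$ be the corresponding maximizer when $U_l$ is replaced by $1$. We first show that $v^{(l)}\ne v^*$ for at most $m$ indices.

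Let $G\subset V$ consist of the vectors with a larger objective value than $v^*$, together with those having the same value and a smaller norm. This set is convex and misses the intersection of the constraint half-spaces. All the half-spaces contain zero. By Helly's theorem, $G$ therefore misses the intersection of some collection of at most $m$ of them. Relaxing a constraint outside this collection leaves the maximizer unchanged, which proves the claim.

The vector $v^{(l)}$ is independent of $U_l$, and $v_l^{(l)}\le1$. It differs from $v^*$ exactly when $v_l^{(l)}>1/U_l$. In particular, $v_l^*\le v_l^{(l)}$ in all cases. Hence

$$m\ge\sum_lP(v_l^{(l)}>1/U_l)=K^{-1}\sum_lE(v_l^{(l)})_+^\gamma\ge K^{-1}E\sum_l(v_l^*)_+^\gamma.\qquad∎$$

The following lemma is the main step. Its bounds do not depend on the weights or on the number of coordinates.

**Lemma 4** *Let $r=2+5/(1-\gamma)$, $m\ge1$ and $a\ge12m$. Suppose that $a^5\le K_0\le\dots\le K_m$, and put $K_{-1}=1$ and $H_i=K_{i-1}^{r+1}$. Let the $D_l$ be independent copies of $D(a^2)$. Independently of $D$, let $U^i$ have independent entries with law $F_{K_i}$. Then*

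$$\sum_{i=0}^mP\{\Lambda(U^i,D)\le H_i\}\ge\tfrac12.$$

*Proof.* There are nonrandom numbers $\tau_l\in[0,1]$ such that

$$\sum_l\tau_l\le m,\qquad|v_l|\le\tau_l\|v\|_1\quad(v\in V).\tag{9}$$

To obtain them, as is usual in $\ell_1$ regression [11], take an Auerbach basis $(u^t)$ of $(V,\|\cdot\|_1)$. Its vectors and coordinate functionals all have norm one, so $\tau_l=\min(1,\sum_t|u_l^t|)$ satisfies (9).

Let $v^i$ be the least-norm maximizer for $(U^i,D)$, and write $\Lambda_i=\Lambda(U^i,D)$. Consider the event that

$$\sum_l\tau_l(D_l-a^2)^2\le32ma^2,\qquad\sum_l(v_l^i)_+^\gamma\le K_i^2/4\quad(0\le i\le m).\tag{10}$$

By Markov's inequality and Lemma 3, it fails with probability at most $1/8+4m(m+1)/a^5\le1/2$. We show that, on this event, $\Lambda_i\le H_i$ for some $i$.

The first inequality in (10), with Cauchy–Schwarz and $a\ge12m$, gives

$$\sum_l\tau_l|D_l-a^2|\le a^2/2,\qquad\sum_l\tau_lD_l\le K_0/4,\qquad\sum_l\tau_lD_l^2\le3ma^4\le K_0/4.\tag{11}$$

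Fix $i$ and write $v=v^i$. By (9) and (11),

$$0\le\Lambda_i\le a^2\sum_lv_l+a^2\|v\|_1/2.$$

Since $\sum_lv_l=2\|v_+\|_1-\|v\|_1$, this implies $\|v\|_1\le4\|v_+\|_1$. Every $v_l$ is at most one, so (10) yields $\|v\|_1\le K_i^2$.

Define disjoint sets

$$A_i=\{l:K_i^{-r}<\tau_l\le K_{i-1}^{-r}\},\qquad0\le i\le m.$$

We bound the positive part of $v$ outside $A_i$. If $\tau_l\le K_i^{-r}$, then $|v_l|\le K_i^{2-r}$. The sum of $(v_l)_+$ over these indices is therefore at most

$$K_i^{(2-r)(1-\gamma)}K_i^2/4=K_i^{-3}/4.$$

Also $\sum_l|v_l|D_l^2\le K_i^3/4$ by (9) and (11). By Cauchy–Schwarz, these indices contribute at most $1/4$ to $\sum_l(v_l)_+D_l$.

There are no indices with $\tau_l>K_{i-1}^{-r}$ when $i=0$. When $i\ge1$, they contribute at most $K_{i-1}^r\sum_l\tau_lD_l\le H_i/4$. Thus

$$\sum_{l\notin A_i}(v_l^i)_+D_l\le H_i/2.\tag{12}$$

Form the matrix $\Gamma_{it}=\sum_{l\in A_t}v_l^iD_l$, for $0\le i,t\le m$. By (12),

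$$\Gamma_{ii}-\sum_{t\ne i}|\Gamma_{it}|\ \ge\ \Lambda_i-\sum_{l\notin A_i}(v_l^i+|v_l^i|)D_l\ \ge\ \Lambda_i-H_i.$$

If $\Lambda_i>H_i$ for every $i$, then $\Gamma$ is strictly diagonally dominant and has rank $m+1$. But its rows are images of vectors in $V$ under a single linear map, so its rank is at most $m$. ∎

### 5.3 Proof of Theorems 2 and 3

Take $\gamma=(2+p)/4$, so that $p/2<\gamma<1$, and let $r$ be as in Lemma 4. Given $a$ and $0<\beta\le1/4$, define

$$K_{-1}=1,\qquad K_i=\exp\{2(a^2+K_{i-1}^{r+1})/\beta\}\quad(0\le i\le m).\tag{13}$$

**Lemma 5** *There is a constant $a_0(p)$ with the following property. If $a\ge\max\{a_0(p),12m\}$, then for every $m$-energy rule and every level $j$,*

$$\max\Big\{\bar R_j(2a),\ \max_{0\le i\le m}K_i^\beta\bar R_j(K_i^{-1/4})\Big\}\ge\frac{a^2}{128(m+1)}.$$

*Proof.* For each $i$ we use two priors with independent coordinates. Draw $U_l$ from $F_{K_i}$, and then draw $\zeta_l$ from $N(0,U_l-1)$. Under the first prior, $\mu_l=\zeta_l$. Under the second, $\mu_l=(\zeta_l^2+a^2)^{1/2}$. Call their error frequencies $e_i^0$ and $e_i^1$.

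Fix $k$ and condition on $U_k=1$, an event of probability at least $1/2$. Then $\mu_k$ equals $0$ under the first prior and $a$ under the second. By (7), the two laws $P_i^0$ and $P_i^1$ of $(x_k,T)$ are those of

$$\Big(z_k,\ \sum_lw_lU_lz_l^2\Big)\qquad\text{and}\qquad\Big(a+z_k,\ \sum_lw_lU_lz_l^2+\sum_lw_lD_l\Big),$$

with $D$ as in Lemma 4 and $z$ independent of $(U,D)$.

Let $Q^0$ and $Q^1$ be the conditional laws given $(U,D)$. If $\Lambda(U,D)\le H_i$, Lemma 2 gives $\mathrm{KL}(Q^1,Q^0)\le a^2/2+H_i+m$. By (6), either $Q^1\phi_k<1/2$, or

$$Q^0\phi_k\ge\tfrac14e^{-a^2-2H_i-2m}\ge\tfrac12K_i^{-\beta}.$$

In both cases $Q^1(1-\phi_k)+K_i^\beta Q^0\phi_k\ge1/2$. The sequence (13) satisfies the conditions of Lemma 4. Integrating and summing over $i$ therefore gives

$$\sum_i\{P_i^1(1-\phi_k)+K_i^\beta P_i^0\phi_k\}\ge1/4.$$

Removing the conditioning on $U_k$ and averaging over $k$, we obtain

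$$\sum_i(e_i^1+K_i^\beta e_i^0)\ge1/8.\tag{14}$$

Now $E|\zeta_l|^p\le C_p/K_i$, where $C_p=\gamma/(\gamma-p/2)$. Except with probability at most $C_pK_i^{-1/2}$, the average of $|\zeta_l|^p$ over the level is at most $K_i^{-1/2}$. On that event, the two priors satisfy the constraints defining $\bar R_j(K_i^{-1/4})$ and $\bar R_j(2a)$, respectively.

Apply (5) to each term of (14). Since $K_0\ge e^{8a^2}$, the exceptional probabilities contribute at most $2C_p(m+1)K_0^{-1/4}\le1/16$ when $a_0(p)$ is large. Hence

$$\sum_i\{\bar R_j(2a)+K_i^\beta\bar R_j(K_i^{-1/4})\}\ge a^2/64.$$

There are $2(m+1)$ terms, so the lemma follows. ∎

*Choice of the constants.* We parametrize smoothness by $\nu$. Fix $\nu_0\in(0,1)$, and set

$$\beta=\nu_0/4,\qquad a^2=\frac{\beta\log^{(m+1)}n}{8(r+2)}.$$

Assume that $a\ge\max\{a_0(p),12m\}$. For fixed $m$ this holds for large $n$.

By (13), $2(r+2)\log K_0\le\log^{(m+1)}n$. For $i\ge1$ we have $\log K_i\le K_{i-1}^{r+2}$, and hence $2(r+2)\log K_i\le K_{i-1}^{2(r+2)}$. Induction gives $K_i^{2(r+2)}\le\log^{(m-i)}n$ for $i<m$. Consequently $\log K_m\le(\log n)^{1/2}$.

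Lemma 5 involves the $m+2$ radii $2a,K_0^{-1/4},\dots,K_m^{-1/4}$. Uniformly over these radii $\eta$, and uniformly in $m$,

$$G_\eta:=\log_2(M^2n/\eta^2)=(1+o(1))\log_2n.$$

For each level $j$, choose a radius $\eta$ attaining the maximum in Lemma 5. If $\nu\in[\nu_0,1)$ and $j\le\nu G_\eta<j+1$, then (4) gives

$$R_n(\alpha,p)\ge\tfrac12M^{2\nu}n^{\nu-1}\eta^{-2\nu}\bar R_j(\eta)\ge\frac{M^{2\nu}}{1024(m+1)}\Big(\frac{a^2}n\Big)^{1-\nu}.\tag{15}$$

For $\eta=K_i^{-1/4}$, the last step uses $\eta^{-2\nu}\ge K_i^\beta$.

*Proof of Theorem 2.* Let $E_n$ be the set of $\nu\in[\nu_0,1)$ for which $R_n(\alpha,p)$ is at least the right side of (15). It is measurable because $R_n$ is monotone. Let $W\subset[\nu_0,1)$ be a nondegenerate compact interval.

There are $(1+o(1))|W|(\log_2n)/2$ levels for which $j/\log_2n$ lies in the middle half of $W$. A fraction at least $1/(m+2)$ of them share the same radius $\eta$. Their intervals $[j/G_\eta,(j+1)/G_\eta)$ are disjoint and, for large $n$, lie in $E_n\cap W$. Thus, for large $n$,

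$$|E_n\cap W|\ge\frac{|W|}{3(m+2)}.\tag{16}$$

This proves (a).

By the reverse Fatou lemma, the set of $\nu$ belonging to infinitely many $E_n$ also satisfies (16), for every $W$. Its complement has no density point in $(\nu_0,1)$, and so is null there. Letting $\nu_0$ decrease to zero along a sequence proves (b). ∎

*Proof of Theorem 3.* By Lemma 1, $n^{1-\nu}R_n(\alpha,p)$ is eventually bounded uniformly on some nondegenerate compact interval $W\subset(0,1)$ of values of $\nu$. Take $\nu_0=\min W$.

Suppose that $m_n\le(1-\varepsilon)\log^*n$ along a subsequence, where $0<\varepsilon<1$. Adding energies with zero weights, we may take $m=\lfloor(1-\varepsilon)\log^*n\rfloor$. Then

$$\log^*(\log^{(m+1)}n)\ge\varepsilon\log^*n-1,$$

so $a$ grows faster than every power of $m$. Hence (15) applies at some $\nu\in W$ for each large $n$ in the subsequence. But $a^{2(1-\nu)}/(m+1)\to\infty$ uniformly on $W$, a contradiction. ∎

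### 5.4 Proof of Theorem 1

Let $I_0$ be the set of points of $I$ having a neighborhood on which the hypothesis holds uniformly. It is open, and Lemma 1 shows that it is dense. Fix $\alpha\in I_0$, and let $C_0$ be the constant on such a neighborhood. Choose a larger smoothness index in that neighborhood, and write its value of $\nu$ as $\nu-\delta$, with $\delta>0$.

Choose a constant $a\ge4$ so large that $4C_0a^{-2}(4a^2/M^2)^\nu<1/16$. Put

$$K=\frac{\delta\log n}{3200a^2},\qquad c_a=\frac{e^{-9a^2/2}}{18},\qquad\eta^p=\frac{16}{c_a}(12a^2)^{p/2}K^{p/2-1}.$$

Let $N=2^j$ be the largest power of two not exceeding $(M^2n/\eta^2)^\nu$. Then $N\asymp n^\nu(\log n)^{(2/p-1)\nu}$. By (4), it suffices to bound $\bar R_j(\eta)$ away from zero. Throughout, $n$ is large.

*Consequences of the hypothesis.* Let $P_0$ be the law of the data when $\mu=0$. Let $P_1$ be the law when $\mu=(u,\dots,u)$, with $u$ uniform on $[a,2a]$.

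Zero belongs to the smoother body, and $N\ge n^\nu$. The average of $P_0\phi_k$ over $k$ is therefore at most $4C_0a^{-2}n^{-\delta}$.

Define $\nu_n$ by $N=\{M^2n/(4a^2)\}^{\nu_n}$. Then $\nu_n\to\nu$, and the constant vectors above belong to the body with $p=\infty$ and parameter $\nu_n$. The average of $P_1(1-\phi_k)$ is therefore at most $4C_0a^{-2}n^{\nu_n}/N\le1/16$.

By Markov's inequality, at least half of the coordinates satisfy both

$$P_0\phi_k\le n^{-\delta/2}\qquad\text{and}\qquad P_1\phi_k\ge3/4.\tag{17}$$

*These coordinates have long windows.* Fix such a $k$, and regard $P_0$ and $P_1$ as laws of $(x_k,T)$. By (6), $\mathrm{KL}(P_1,P_0)\ge\frac38\delta\log n-\log2$. If all the weights vanished, this divergence would be at most $2a^2$. We may therefore normalize so that $\sum_lw_l=1$.

With $m=1$ and $U_l=1$, the value of (8) is $\sum_lw_lD_l/w_{\max}$. By (7), Lemma 2 and convexity,

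$$\mathrm{KL}(P_1,P_0)\le2a^2+1+4a^2/w_{\max}.$$

It follows that $w_{\max}\le16a^2/(\delta\log n)=1/(200K)$.

*Spikes mislead a long window.* Draw $\omega$ uniformly from $[0,12a^2]$, and draw independent Bernoulli$(1/K)$ variables $\xi_1,\dots,\xi_N$. Given these, let the $\mu_l$ be independent $N(0,\omega K\xi_l)$. Let $P_2$ be the law of $(x_k,T)$ under this prior, given $\xi_k=0$. Put

$$T_0=\sum_lw_lz_l^2,\qquad\bar z=\sum_lw_lz_l,\qquad Z=K\sum_lw_l\xi_lz_l^2.$$

Then $P_1$ and $P_2$ are the laws of

$$(u+z_k,\ T_0+u^2+2u\bar z)\qquad\text{and}\qquad(z_k,\ T_0+\omega Z).$$

We have $EZ=1$, $\operatorname{Var}Z\le3Kw_{\max}\le3/200$, and $\operatorname{Var}\bar z\le w_{\max}$. Thus, with probability at least $3/4$,

$$|Z-1|\le1/2,\qquad|\bar z|\le1/2,\qquad|z_k|\le a.$$

Condition on values of $(z_l,\xi_l)_{l\ne k}$ satisfying the first two inequalities, and consider the rectangle $[-3a,3a]\times[T_0,T_0+6a^2]$. The first pair lies in it whenever $|z_k|\le a$. Its density is at most $(2\pi)^{-1/2}a^{-2}$, because $u\mapsto u^2+2u\bar z$ has derivative at least $a$. The second pair has density at least $c_a(2\pi)^{-1/2}a^{-2}$ throughout the rectangle. Therefore

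$$P_2\phi_k\ge c_a(P_1\phi_k-1/4)\ge c_a/2.$$

This holds for at least half of the coordinates, and $P(\xi_k=0)\ge1/2$. The spike prior thus has error frequency at least $c_a/8$. Also

$$E|\mu_l|^p\le(12a^2)^{p/2}K^{p/2-1}=c_a\eta^p/16.$$

Now (5) gives $\bar R_j(\eta)\ge a^2c_a/64$. ∎

### 5.5 Proof of Theorems 4 and 5

The block lengths satisfy $\ell_i\le4\log\ell_{i-1}+\log2$. For $1\le i\le m^*(n)$, the inequality $L_{i-1}>2^{20}$ gives

$$11\le\ell_i\le0.9\,\ell_{i-1}.\tag{18}$$

Induction also gives $\ell_i\le4\log^{(i+1)}n+12$ for $i<\log^*n$. At $i=\log^*n-1$ this yields $\ell_i\le16$ and $L_{i+1}\le2^{16}$. Hence $m^*(n)\le\log^*n$.

We need two facts about a chi-square variable $X$ with $L\ge1$ degrees of freedom and mean $L+\omega$:

$$P\{X>L+\omega+2\sqrt{(L+2\omega)t}+2t\}\le e^{-t}\qquad(t>0),\tag{19}$$

$$\omega P(X\le L+u)\le20\min(\omega,u)\qquad(u\ge\sqrt L).\tag{20}$$

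The first is Lemma 8.1 of Birgé [2]. The second is immediate if $\omega\le2u$. Otherwise, Chebyshev's inequality bounds its left side by $8L/\omega+16\le20u$.

**Lemma 6** *At a level with $L_1\le N<2^J$, put $F(t)=\sum_b\min(\|\mu_b\|_2^2,t)$, where the sum is over cells. With an absolute constant $C$,*

$$E\|\hat\mu-\mu\|_2^2\le C\Big[Nn^{-2}+F(\ell_m)+\sum_{i=0}^{m-1}\min\{N\ell_i^{-3/2},F(\ell_i)\}\Big].$$

*Proof.* A retained cell has loss $\|z_b\|_2^2$, and a discarded cell has loss $\|\mu_b\|_2^2$.

*Retained cells.* Cells with $\|\mu_b\|_2^2\ge h$ contribute at most $F(h)\le F(\ell_m)$ in expectation. Call the other cells *light*. Call a block $B$ *occupied* if $\|\mu_B\|_2^2\ge1$. Each generation has at most $F(h)$ occupied blocks.

For a light cell $b$, let $i$ be the last generation whose block containing $b$ is occupied, with $i=0$ if there is none. If $b$ is retained, then either $\|x_b\|_2^2>\lambda\ell_i$, or $i<m$ and its unoccupied block of generation $i+1$ is active. Apply (19) with $t=4\ell_i$, using $h\le\ell_i$, $L_{i+1}\ge\ell_i^4$ and $10+4\sqrt3<\lambda$. Each event has probability at most $L_i^{-4}$. By Cauchy–Schwarz, for $k\in b$,

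$$P(b\text{ retained})\le2L_i^{-4},\qquad E\{z_k^2\,1(b\text{ retained})\}\le3L_i^{-2}.\tag{21}$$

The light cells with a given $i\ge1$ contain at most $F(h)L_i$ coordinates. All light cells therefore contribute at most $3Nn^{-2}+3F(h)\sum_{i=1}^mL_i^{-1}$. The last sum is bounded, by (18).

*Discarded cells.* A discarded cell with $d(b)=i$ has $\|x_b\|_2^2\le\lambda\ell_i$. By (20), these cells contribute at most $CF(\ell_i)$.

If $i<m$, they also lie in inactive blocks of generation $i+1$. Applying (20) to those blocks bounds the same contribution by

$$C(N/L_{i+1})(L_{i+1}\ell_i)^{1/2}\le CN\ell_i^{-3/2}.$$

Adding the bounds proves the lemma. ∎

*Proof of Theorem 4.* For $p>2$, the body is contained in $\Theta^\alpha_{2,\infty}(M)$. We may therefore assume $p\le2$. The levels with $2^j<L_1$ contribute $O(n^{-1}L_1\log n)$ to the risk, and those with $j\ge J$ contribute $O(n^{-2s})$. Both terms are $O(n^{\nu-1})$ in the standard range.

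At the other levels,

$$F(t)\le\min\{Nt/h,\ t^{1-p/2}\|\mu\|_p^p\},\qquad\|\mu\|_p^p\le M^pn^{p/2}N^{-sp}.$$

Put $\kappa=1/(1+sp)=2\nu/p<1$. Splitting the sum where its two arguments cross gives

$$\sum_j\min(A2^j,B2^{-jsp})\le CA^{1-\kappa}B^\kappa.$$

Lemma 6 therefore yields

$$R_n(\alpha,p)\le Cn^{\nu-1}\Big[1+(\ell_m/h)^{1-\kappa}\ell_m^{\kappa-\nu}+\sum_{i<m}\ell_i^{\,\kappa-\nu-3(1-\kappa)/2}\Big].\tag{22}$$

The inequality $\kappa-\nu\le1-\kappa$ is equivalent to $2/p\le\alpha+1$, which holds in the standard range. The exponent in the last sum is thus at most $-(1-\kappa)/2$. By (18), that sum is bounded independently of $m$ and $n$.

If $h=1$, the middle term in (22) equals $\ell_m^{1-\nu}$. This gives (a), and it gives (c) because $\ell_{m^*(n)}\le20\log2$. If $h>\ell_m/2$, the middle term is at most $2\ell_m^{(2/p-1)\nu}$, which gives (b). All constants are bounded for $\alpha$ in compact subsets of the standard range. ∎

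*Proof of Theorem 5.* Consider a level with $L_1\le2^j<2^J$, and write $\mu_*=\max_k|\mu_k|$. The expected loss from discarding a given coordinate is at most $\mu_*^2$. By (20), it is also at most $C\log n$.

The expected loss from retaining it is at most one. If its cell is not light, then $\mu_*^2\ge1$. If its cell is light, use (21) and note that an occupied block of generation $i$ forces $L_i^{-1}\le\mu_*^2$. In all cases,

$$E(\hat\mu_k-\mu_k)^2\le C\{\min(\mu_*^2,\log n)+n^{-2}\}.$$

On the Hölder body, $\mu_*\le M\sqrt n\,2^{-j(\alpha+1/2)}$. Also $\sum_k|\psi_{jk}(t_0)|\le C2^{j/2}$. By Minkowski's inequality, the root mean squared error at $t_0$ is at most

$$C\Big(\frac{L_1\log n}n\Big)^{1/2}+C\sum_{j\ge0}\min\Big\{2^{-j\alpha},\Big(\frac{2^j\log n}n\Big)^{1/2}\Big\}\le C\Big(\frac{\log n}n\Big)^{\alpha/(1+2\alpha)}.$$

Finally, if $\theta=0$, then (21) holds with $i=0$ for every cell. By (19), each coefficient at a coarse level is retained with probability at most $n^{-4}$. There are fewer than $n$ decisions in all, so a union bound completes the proof. ∎
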